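# Stochastic Extragradient with Shuffling: Tight Last-Iterate Rates for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Extragradient (SEG) is usually run on shuffled data, with small batches, and its last iterate is returned. How fast this method solves a monotone variational inequality, and whether shuffling helps, has remained open. We settle both questions for sums of $n$ monotone Lipschitz operators, with no assumption on the variance. After $K\ge n$ epochs with the best constant step sizes, the worst-case squared residual of the last iterate is $\tilde\Theta(n^{-1/6}K^{-1/2})$ under random reshuffling, $\tilde\Theta(K^{-1/2})$ under a fixed order, and $\tilde\Theta((nK)^{-1/3})$ under with-replacement sampling. No data order and no step-size schedule in the standard range improves the exponent $1/2$. The obstruction is a drift of the iterates that already occurs in four-dimensional bilinear games. We also show that uniformly bounded variance changes the exponent. Under that assumption, a fixed order with repeated extrapolation and a warm-up–decay schedule attains $\tilde O(1/K)$, the last-iterate rate of full-batch extragradient.

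## 1 Introduction

Many learning problems are finite-sum games $\min_x\max_y\frac1n\sum_i f_i(x,y)$. When the $f_i$ are smooth and convex-concave, setting $F_i=(\nabla_xf_i,-\nabla_yf_i)$ gives an instance of the unconstrained variational inequality problem (VIP)

$$\text{find } z^*\in\mathbb R^d \text{ with }\quad F(z^*)=\frac1n\sum_{i=1}^nF_i(z^*)=0. \tag{1}$$

Same-sample SEG applies the extragradient step of Korpelevich (1976) to one component at a time:

$$z^+=z-\gamma_1F_i\big(z-\gamma_2F_i(z)\big). \tag{2}$$

We consider the four ways of choosing the indices studied by Emmanouilidis, Vidal and Loizou (2024).

- **S-SEG** samples uniformly with replacement.
- **SEG-RR** draws a new uniform permutation in every epoch.
- **SEG-SO** draws one permutation and reuses it.
- **IEG** always uses the order $1,\dots,n$.

Each method runs for $K$ epochs, that is, $T=nK$ steps. Its last iterate is denoted $z_{\rm out}$.

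Full-batch extragradient is well understood on monotone problems. With a constant step size, the squared residual of its last iterate has rate $\Theta(1/K)$ (Golowich et al., 2020; Gorbunov, Loizou and Gidel, 2022). For S-SEG, the residual bound of Gorbunov et al. (2022) needs large batches.

Emmanouilidis et al. (2024) proposed that reshuffling removes this need. Their Theorem 2.3 states a rate $O(1/\sqrt{nK})$ for a weighted average of squared residuals. That statement does not hold. If every $F_i$ is the rotation of the plane by $90^\circ$, its step sizes satisfy $\gamma_1\gamma_2T\le1/2$, and each step multiplies the residual by at least $1-\gamma_1\gamma_2$. The residual therefore never falls below half its initial value.

Chae, Yun and Kim (2024) questioned an earlier version of that theorem. They showed that S-SEG and SEG-RR can diverge for all positive step sizes when $F$ is monotone but its components are not. They then obtained a best-iterate rate $\tilde O(K^{-1/3})$ for a modified method, SEG-FFA, under Lipschitz Jacobians and a growth condition on the variance. Yoon and Loizou (2026) give further divergence results for S-SEG, and gap bounds for averaged iterates. For shuffling methods on monotone VIPs, the survey of Emmanouilidis (2027) tabulates only SEG-FFA and a regularized method, and records that no gain from $n$ has been shown.

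Some condition on the components is thus needed. The natural one, also used by Mishchenko et al. (2020a), is that they are monotone. This leaves the following question.

> *How fast does the last iterate of SEG converge on a sum of monotone operators, and how much does shuffling help?*

### 1.1 Preliminaries

**Definition 1.1.** An operator $A$ is *monotone* if $\langle A(z)-A(w),z-w\rangle\ge0$ for all $z,w$. It is *$L$-Lipschitz* if $\|A(z)-A(w)\|\le L\|z-w\|$ for all $z,w$.

**Definition 1.2.** Let $n\ge2$. The class $\mathcal P_n(L,\Gamma)$ consists of problems (1), together with an initial point $z_0$, in which every $F_i$ is monotone and $L$-Lipschitz and some solution $z^*$ satisfies

$$L^2\|z_0-z^*\|^2+\sigma_*^2\le\Gamma^2,\qquad \sigma_*^2=\frac1n\sum_i\|F_i(z^*)\|^2 .$$

**On bounded variance.** Definition 1.2 only names the scales of the problem. Every solvable sum of monotone Lipschitz operators belongs to such a class. In Section 2.4 we also consider the subclass $\mathcal P_n^{\rm bv}(L,\Gamma)$, in which $\sigma_*^2$ is replaced by $\sup_z\frac1n\sum_i\|F_i(z)-F(z)\|^2$.

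**Repeated extrapolation.** We allow $m\ge1$ extrapolations on the same sample, as in Nemirovski (2004) and Mishchenko et al. (2020a):

$$x^{(0)}=z,\qquad x^{(j+1)}=z-\gamma_2F_i(x^{(j)}),\qquad z^+=z-\gamma_1F_i(x^{(m)}).$$

Method (2) is the case $m=1$. Theorems 2.1 and 2.2 hold for every $m$.

The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve only absolute constants. A tilde also hides powers of $\log T$.

| Method | Rate on $\mathcal P_n$, $m=1$ | Step sizes covered by the lower bound | Rate on $\mathcal P_n^{\rm bv}$, $m\asymp\log T$ |
|---|---|---|---|
| S-SEG | $\tilde\Theta((nK)^{-1/3})$ | non-increasing $\gamma_2$ | $\tilde\Theta((nK)^{-1/2})$ |
| SEG-RR | $\tilde\Theta(n^{-1/6}K^{-1/2})$ | constant | $\tilde O(n^{-1/4}K^{-3/4})$ |
| IEG | $\tilde\Theta(K^{-1/2})$ | constant | $\tilde O(1/K)$ |
| Any order | $\Omega((nK)^{-1/2})$ | any schedule | $\Omega(1/(nK))$ |

*Table 1: Worst-case $\mathbb E\|F(z_{\rm out})\|^2/\Gamma^2$ for $K\ge n$ and $0<\gamma_1\le\gamma_2\le1/L$. The upper bounds for IEG also hold for SEG-SO.*

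### 1.2 Main Contributions

1. **Last-iterate convergence without large batches.** We prove rates for all four variants of (2), with constant step sizes and batch size one. No averaging, anchoring, variance bound or smoothness of the Jacobians is used. To our knowledge, these are the first last-iterate rates for these methods on this class.

2. **Matching lower bounds.** For S-SEG, SEG-RR and IEG, the rates are tight in both $n$ and $K$, up to logarithms. Reshuffling gains a factor $(K/n)^{1/6}$ over with-replacement sampling and a factor $n^{1/6}$ over a fixed order. The exponent of $K$ cannot be improved by any order or any schedule with $\gamma_1\le\gamma_2\le 1/L$.

3. **The full-batch rate under bounded variance.** On $\mathcal P_n^{\rm bv}$, repeated extrapolation with warm-up and decay removes the bias of same-sample updates. With a fixed order this gives $\tilde O(1/K)$, which our lower bound rules out on $\mathcal P_n$.

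The lower bounds concern SEG itself. They do not apply to methods that use variance reduction (Alacaoglu and Malitsky, 2022) or anchoring.

## 2 Convergence Analysis

### 2.1 Overview of Proof Techniques

Replace each extrapolation by an exact resolvent. An epoch then becomes a nonexpansive map, and so does its expectation over the order. We write the expected map as $I-n\gamma_1G$. The operator $G$ is a biased surrogate for $F$, and its zeros need not be near $z^*$. The upper bounds combine three estimates.

**A potential for the last iterate.** We track a Moreau envelope of the squared surrogate residual,

$$\Phi_k(z)=\min_w\Big\{\|G(w)\|^2+\frac{\|z-w\|^2}{s_k}\Big\},$$

where $s_k$ decreases to $1/L^2$ at the end of the run. A perturbation of size $r$ raises the potential by only $r^2/s_k$ when it is centered. Changing the step sizes by a factor $1+\theta$ costs a term of order $\theta^2$, although $G$ itself changes to first order in $\theta$.

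**The variance of a reshuffled epoch.** The spectral gap of random transpositions shows that this variance is of order $n^3\gamma_1^4$.

**The noise along the trajectory.** The iterates can move to distance of order $K^{1/4}$ from the solution, so the usual bound on the variance through $\|z-z^*\|^2$ is too weak. We couple the run with delayed copies of itself at all dyadic delays. This shows that $\frac1n\sum_i\mathbb E\|F_i(z)\|^2$ grows at most polylogarithmically along the run.

Some ingredients have precedents. The comparison of extragradient with the resolvent is classical (Nemirovski, 2004). The reference sequence in Lemma B.1 is that of Mishchenko, Khaled and Richtárik (2020b). Moving a comparison point toward the iterate is an idea of Zamani and Glineur (2023) for convex minimization.

Last-iterate bounds for stochastic nonexpansive iterations appear in Bravo and Cominetti (2024), Cortild, Cartis and Peypouquet (2026), and Tamizholi, Chandak and Singh (2026). The last of these obtains $\tilde O(T^{-1/2})$ for the squared residual under bounded variance. Such results concern the residual of the mean map, which here is the surrogate $G$ and not $F$.

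### 2.2 Monotone Operators

Let $\rho=\gamma_2/\gamma_1$ and $\chi=1+N/\rho^2$, where the parameters of each scheme are as follows.

| Scheme | $B$ | $N$ | $v$ |
|---|---|---|---|
| S-SEG | $1$ | $0$ | $\gamma_1/\gamma_2$ |
| SEG-RR | $n$ | $n$ | $n^2L^2\gamma_1^3/\gamma_2$ |
| SEG-SO, IEG | $n$ | $n^2$ | $0$ |

**Theorem 2.1.** Consider a problem in $\mathcal P_n(L,\Gamma)$ and any $m\ge1$.

1. Suppose the step sizes are constant, with $0<\gamma_1\le\gamma_2$, $L(\gamma_2+B\gamma_1)\le\frac1{10}$ and $L^4\gamma_1\gamma_2^3T\le1$. Then

$$\mathbb E\|F(z_{\rm out})\|^2\lesssim\Gamma^2\left[\frac1{L^2\gamma_1\gamma_2T}+\chi\big(\chi L^2\gamma_2^2+v\big)\log^3T\right]. \tag{3}$$

2. Let $\gamma_2=\frac1{20L}(\rho/T)^{1/4}$ and $\gamma_1=\gamma_2/\rho$. Then

$$\frac{\mathbb E\|F(z_{\rm out})\|^2}{\Gamma^2\log^3T}\lesssim\begin{cases}(nK)^{-1/3}&\text{for S-SEG with }\rho=T^{1/3},\\ n^{-1/6}K^{-1/2}&\text{for SEG-RR with }\rho=n^{2/3},\text{ if }K\ge n,\\ K^{-1/2}&\text{for SEG-SO and IEG with }\rho=n.\end{cases}$$

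The three terms in (3) are the optimization error, the bias and the sampling noise. For S-SEG the noise term is $1/\rho$, so the ratio of the step sizes must grow with the horizon. Hsieh et al. (2020) observed the same need for independent samples.

Under shuffling, the noise term vanishes with the step sizes at any fixed ratio. In particular, Korpelevich's choice $\gamma_1=\gamma_2$ gives the rate $\tilde O(K^{-1/2})$ for each fixed $n$.

### 2.3 Lower Bounds

Fix $m$, a sampling rule, and deterministic step sizes $0<\gamma_{1,t}\le\gamma_{2,t}\le1/L$ for $0\le t<T$. The step sizes may change at every step and may depend on $n,K,L,\Gamma$. Let $\mathcal E$ be the supremum of $\mathbb E\|F(z_{\rm out})\|^2/\Gamma^2$ over $\mathcal P_n(L,\Gamma)$.

**Theorem 2.2.** Let $n$ be even.

1. For every sampling rule, including adaptive ones, $\mathcal E\gtrsim(nK)^{-1/2}$.
2. For S-SEG with non-increasing $\gamma_{2,t}$, $\mathcal E\gtrsim(nK)^{-1/3}$.
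3. For constant step sizes and $K\ge n$, SEG-RR has $\mathcal E\gtrsim n^{-1/6}K^{-1/2}$ and IEG has $\mathcal E\gtrsim K^{-1/2}$.

Each bound is witnessed by a bilinear game with at most two variables per player.

One might hope to make progress with large steps and then remove the bias with small ones. Part 1 excludes this. In the hard game, the components rotate in opposite directions about a distant point. The rotations cancel in $F$, but same-sample extrapolation pulls the iterate toward that point whichever component is chosen. A second pair of opposite rotations prevents $F$ from bringing the iterate back.

### 2.4 Operators with Bounded Variance

Split the run into $J=T/B$ consecutive *blocks* of $B$ steps, numbered $0,\dots,J-1$. A block is one step for S-SEG and one epoch otherwise.

**Theorem 2.3.** Consider the class $\mathcal P^{\rm bv}_n(L,\Gamma)$.

1. Let $\rho=T^{1/2}$ for S-SEG, $\rho=(n^2T)^{1/4}$ for SEG-RR, and $\rho=n$ for SEG-SO and IEG. Suppose that $K\ge2$ and $B\le\rho\le T/\log^2T$, which holds for all large $K$. Take $m\ge\log_{400}T$, and in block $k$ use

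$$\gamma_2=\frac{T^{-|k/J-1/2|}}{20L},\qquad\gamma_1=\frac{\gamma_2}{\rho}.$$

   Then $\mathbb E\|F(z_{\rm out})\|^2\lesssim\Gamma^2(\rho/T)\log^2T$.

2. For even $n$ and the step sizes of Section 2.3, the worst case over this class is $\gtrsim\Gamma^2/T$ for every sampling rule, and $\gtrsim\Gamma^2/\sqrt T$ for S-SEG.

Part 1 gives the last column of Table 1. For a fixed order, the optimal exponent of $K$ is therefore $1$ with bounded variance and $1/2$ without it.

## 3 Conclusion

Shuffling improves the last-iterate rate of SEG on sums of monotone operators from $K^{-1/3}$ to $K^{-1/2}$. Drawing a new permutation in each epoch gains a further factor $n^{1/6}$ over a fixed order.

Several questions remain. We do not know the exact dependence on $n$ for SEG-SO, or whether varying step sizes can recover the factor $n^{1/3}$ between the SEG-RR rate and part 1 of Theorem 2.2. The exponent $3/4$ for SEG-RR under bounded variance may not be tight. Our step sizes depend on the horizon, and we have not treated constraints.

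# Supplementary Material

Appendix A contains the estimates for a single block. Appendix B proves Theorems 2.1 and 2.2, and Appendix C proves Theorem 2.3.

## A Preparatory Lemmas & Propositions

### A.1 Notation

Replacing $F_i(z)$ by $F_i(\Gamma z/L)/\Gamma$, we assume $L=\Gamma=1$. We write $\alpha=\gamma_1$ and $\beta=\gamma_2$. In all upper bounds, the step sizes are constant within a block, the ratio $\rho\ge1$ is the same in all blocks, and

$$\beta+B\alpha\le\tfrac1{10}. \tag{4}$$

Set $\eta=B\alpha$ and $\nu=B\alpha\beta$. A subscript $k$ refers to block $k$, and $z_k$ is the iterate at the start of that block. Thus $z_{\rm out}=z_J$.

Let $\pi=(\pi_1,\dots,\pi_B)$ be the indices used in a block. For SEG-SO we condition on the permutation, which reduces it to IEG. In every scheme, the index lists of different blocks are then independent and identically distributed.

For $u,u'\in(\mathbb R^d)^B$, define

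$$(u,u')=\frac1B\sum_i\langle u_i,u'_i\rangle,\quad |u|^2=(u,u),\quad \bar u=\frac1B\sum_iu_i,\quad (Mu)_i=\rho u_i+\sum_{j<i}u_j .$$

Then $\|\bar u\|\le|u|$ and $|Mu|\le(\rho+B)|u|$, so $\alpha|Mu|\le|u|/10$. Expanding $\|\sum_i u_i\|^2$ gives

$$(u,Mu)=(\rho-\tfrac12)|u|^2+\tfrac B2\|\bar u\|^2. \tag{5}$$

Let $\phi(z)=(F_{\pi_i}(z))_{i\le B}$ and $h(z)=(\frac1n\sum_i\|F_i(z)\|^2)^{1/2}$. Then $\mathbb E\bar\phi(z)=F(z)$ and $\mathbb E|\phi(z)|^2=h(z)^2$. The function $h$ is $1$-Lipschitz, and $h(z^*)\le1$.

Put $\phi^\circ_i=\phi_i(z)-F(z)$. In every scheme, $\mathbb E\|\sum_{j<i}\phi_j^\circ\|^2\le Nh(z)^2$. Indeed, the sum is empty for S-SEG, its cross terms have nonpositive expectation for SEG-RR, and Cauchy–Schwarz applies for a fixed order. Hence

$$\mathbb E|M\phi^\circ|^2\le2\rho^2\chi\,h(z)^2. \tag{6}$$

### A.2 Inexact Blocks

**Definition A.1.** Given $\pi$ and $e\in(\mathbb R^d)^B$, we call $g\in(\mathbb R^d)^B$ an *$e$-block from $z$* if

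$$g_i=F_{\pi_i}\big(z-\alpha(Mg)_i+\beta e_i\big)\quad\text{for all } i .$$

Its *end point* is $z-\eta\bar g$. A block with $e=0$ is *exact*.

Since $\beta<1$, solving $B$ contraction equations in turn shows that the exact block $a$ from $w$ exists, is unique, and is continuous in $w$. We define $G(w)=\mathbb E\bar a$.

**Lemma A.2.** Let $g$ be an $e$-block from $z$ and $a$ an $e'$-block from $w$, with the same $\pi$. Their end points $z^+,w^+$ satisfy

$$\|z^+-w^+\|^2\le\|z-w\|^2-\tfrac\nu2|g-a|^2+2\nu|e-e'|^2 .$$

*Proof.* Let $u=g-a$. Averaging the monotonicity inequalities of the $B$ components gives

$$\langle\bar u,z-w\rangle\ge\alpha(u,Mu)-\beta(u,e-e').$$

Insert this and (5) into the expansion of $\|z-w-\eta\bar u\|^2$. The terms in $\|\bar u\|^2$ cancel. Since $\eta\alpha(2\rho-1)\ge\nu$, we obtain

$$\|z^+-w^+\|^2\le\|z-w\|^2-\nu|u|^2+2\nu|u||e-e'| .$$

Young's inequality completes the proof. ∎

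**Lemma A.3.**

(a) The update directions $g_i=F_{\pi_i}(x_i^{(m)})$ of SEG, started at $z$, form an $e$-block from $z$ with $|e|\le\frac98\beta^m|g|\le\frac18|g|$.

(b) Both this block and the exact block from $z$ satisfy $\frac89|\phi(z)|\le|g|\le\frac87|\phi(z)|$.

(c) $\|G(z)-F(z)\|\le\min\{\frac17h(z),\ 2\beta\sqrt\chi\,h(z)+\frac19\|F(z)\|\}$.

*Proof.* (a) Step $i$ uses $A=F_{\pi_i}$ and starts at $y=z-\alpha\sum_{j<i}g_j$. Definition A.1 holds with $e_i=A(x^{(m)})-A(x^{(m-1)})$. By induction,

$$\|A(x^{(j)})-A(x^{(j-1)})\|\le\beta^j\|A(y)\| .$$

Summing over $j$ gives $\|g_i-A(y)\|\le\frac19\|A(y)\|$. Hence $\|A(y)\|\le\frac98\|g_i\|$ and $\|e_i\|\le\frac98\beta^m\|g_i\|$.

(b) The Lipschitz property gives $|g-\phi(z)|\le\alpha|Mg|+\beta|e|\le\frac18|g|$.

(c) Let $a$ be the exact block and $\phi=\phi(z)$. We have $\|G(z)-F(z)\|\le\mathbb E|a-\phi|$, and the proof of (b) gives $|a-\phi|\le\frac17|\phi|$. Moreover,

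$$|a-\phi|\le\alpha|Ma|\le\alpha|M\phi^\circ|+\tfrac1{10}\|F(z)\|+\tfrac1{10}|a-\phi| .$$

Rearranging and using (6) gives the second bound. ∎

### A.3 Proposition about Random Reshuffling

The random transposition walk on permutations of $[n]$ has spectral gap $2/n$. We use this fact in the following form.

**Proposition A.4** (Diaconis and Shahshahani, 1981). Let $\pi$ be a uniform permutation, and let $\pi^{ij}$ be $\pi$ with positions $i,j$ exchanged. For every $\mathbb R^d$-valued function $f$,

$$\mathbb E\|f(\pi)-\mathbb Ef(\pi)\|^2\le\frac1{2n}\sum_{i<j}\mathbb E\|f(\pi)-f(\pi^{ij})\|^2 .$$

**Lemma A.5.** The end point $z^+$ of the SEG block from $z$ satisfies

$$\mathbb E\|z^+-\mathbb Ez^+\|^2\lesssim\nu v\,h(z)^2 .$$

*Proof.* For a fixed order the variance is zero. For S-SEG it is at most $\alpha^2\mathbb E|g|^2$, and $\nu v=\alpha^2$.

For SEG-RR, fix $i<j$ and run the block with the orders $\pi$ and $\pi^{ij}$. Let $g_{[c]}$ and $g'_{[c]}$ be the update directions of component $c$ in the two runs, and put $\Delta=\sum_c\|g_{[c]}-g'_{[c]}\|$. An update direction is a Lipschitz function of the starting point of its step, with constant at most $1/(1-\beta)\le\frac{10}9$.

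If $c\notin\{\pi_i,\pi_j\}$, its sets of predecessors in the two orders differ only within $\{\pi_i,\pi_j\}$. Its two starting points therefore differ by at most $\alpha(\Delta+\|g_i\|+\|g_j\|)$. For each of the two exchanged components, they differ by at most $\alpha(\Delta+n|g|)$. Summing over $c$ gives

$$\Delta\le\tfrac{10}9n\alpha\big(\Delta+\|g_i\|+\|g_j\|+2|g|\big).$$

By (4), $\Delta\lesssim n\alpha(\|g_i\|+\|g_j\|+|g|)$. The two end points differ by at most $\alpha\Delta$. Proposition A.4 now bounds the variance by $Cn^3\alpha^4\mathbb E|g|^2$. Finally, $n^3\alpha^4=\nu v$, and $\mathbb E|g|^2\lesssim h(z)^2$ by Lemma A.3(b). ∎

### A.4 The Last-Iterate Potential

Let $G_k$ be the operator $G$ for the step sizes of block $k$. Set $G_{-1}=G_0$ and $\alpha_{-1}=\alpha_0$. Define $S=\sum_{k<J}\nu_k$, $\theta_k=|\alpha_{k-1}/\alpha_k-1|$, and

$$s_k=1+\frac12\sum_{j=k}^{J-1}\nu_j,\qquad\Phi_k(z)=\min_w\Big\{\|G_{k-1}(w)\|^2+\frac{\|z-w\|^2}{s_k}\Big\}.$$

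The minimum exists by continuity and coercivity. Since $\nu_k/(2s_k)=1-s_{k+1}/s_k\le\log(s_k/s_{k+1})$,

$$\sum_{k<J}\frac{\nu_k}{s_k}\le2\log s_0\lesssim\log T. \tag{7}$$

**Lemma A.6.** Suppose that $\theta_k=0$ or $\rho\ge B$. Let $w$ attain $\Phi_k(z)$, and let $z^+$ be the end point of SEG block $k$ started at $z$. Then

$$\mathbb E\Phi_{k+1}(z^+)\le\Phi_k(z)+C\frac{\nu_k}{s_k}\big(v_k+\beta_k^{2m}\big)h(z)^2+C\theta_k^2\frac\rho B\,h(w)^2. \tag{8}$$

In addition,

$$\Phi_0(z_0)\lesssim\chi\beta_0^2+\frac1S,\qquad\|F(z)\|^2\lesssim\Phi_J(z)+\chi\beta_{J-1}^2h(z)^2. \tag{9}$$

*Proof.* Write $\eta=\eta_k$ and $\nu=\nu_k$. Let $a$ be the exact block from $w$ for the step sizes of block $k-1$. For the step sizes of block $k$, it is an $e'$-block from $w$, where $e'=(\alpha_k-\alpha_{k-1})Ma/\beta_k$. The hypothesis gives $|e'|\le2\theta_k|a|$, so

$$R:=\mathbb E|e'|^2\lesssim\theta_k^2h(w)^2 .$$

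Put $U=G_{k-1}(w)$ and $\tilde w=w-\eta U$. The point $\tilde w$ is the expected end point of this $e'$-block.

*Step 1: distance to $\tilde w$.* We have

$$\mathbb E\|z^+-\tilde w\|^2=\mathbb E\|z^+-\mathbb Ez^+\|^2+\|\mathbb Ez^+-\tilde w\|^2 .$$

Bound the first term by Lemma A.5. Bound the second by Jensen's inequality and Lemmas A.2 and A.3. This gives

$$\mathbb E\|z^+-\tilde w\|^2\le\|z-w\|^2+C\nu(v_k+\beta_k^{2m})h(z)^2+4\nu R. \tag{10}$$

*Step 2: the surrogate residual near $\tilde w$.* Fix any $p\in\mathbb R^d$ and let $U'=G_k(\tilde w+p)$. Apply Lemma A.2 to $a$ and the exact block from $\tilde w+p$. Taking expectations and using Jensen's inequality twice,

$$\|p-\eta U'\|^2\le\|p-\eta U\|^2-\tfrac\nu2\|U'-U\|^2+2\nu R .$$

Expand the squares, and use $2\eta\langle p,U'-U\rangle-\frac\nu2\|U'-U\|^2\le2\eta^2\|p\|^2/\nu$. Since $\nu/\eta^2=\rho/B$, we get

$$\|G_k(\tilde w+p)\|^2\le\|U\|^2+\frac2\nu\|p\|^2+\frac{2\rho}BR\qquad\text{for every }p. \tag{11}$$

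*Step 3: choice of the comparison point.* Inequality (11) is deterministic, so we may take $p=\frac\nu{2s_k}(z^+-\tilde w)$. Use $\tilde w+p$ as the candidate in $\Phi_{k+1}(z^+)$. Because $s_k=s_{k+1}+\nu/2$,

$$\Phi_{k+1}(z^+)\le\|U\|^2+\frac{\|z^+-\tilde w\|^2}{s_k}+\frac{2\rho}BR .$$

Combining this with (10) and $\nu/s_k\le2$ proves (8).

For the first bound in (9), take $w=z^*$ and use Lemma A.3(c). For the second, let $w$ attain $\Phi_J(z)$. The same lemma gives

$$\|F(z)\|\le\|F(w)\|+\|z-w\|\lesssim\|G_{J-1}(w)\|+\beta_{J-1}\sqrt\chi\,h(w)+\|z-w\| .$$

Now use $h(w)\le h(z)+\|z-w\|$, $s_J=1$, and $\beta\sqrt\chi\le\beta+B\alpha\le1$. ∎

## B Proofs for Monotone Operators

### B.1 Upper Bounds

In this subsection the step sizes are constant, so $S=\nu J=\alpha\beta T$.

**Lemma B.1.** The SEG block $g$ from $z$ satisfies

$$\mathbb E\|z^+-z^*\|^2\le\|z-z^*\|^2-\tfrac\nu8\mathbb E|g|^2+25\nu\chi .$$

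*Proof.* The vector $b=\phi(z^*)$ is an $e'$-block from $z^*$ with $e'=Mb/\rho$. By (6), $\mathbb E|e'|^2\le2\chi$. Apply Lemma A.2, together with $|g-b|^2\ge\frac12|g|^2-|b|^2$ and $|e|\le\frac18|g|$. This gives

$$\mathbb E\|z^+-z^*+\eta\bar b\|^2\le\|z-z^*\|^2-\tfrac{3\nu}{16}\mathbb E|g|^2+9\nu\chi .$$

For a permutation $\bar b=0$, and we are done. For S-SEG we have $\mathbb Eb=0$. Removing $\eta\bar b$ from the left side then adds at most

$$-2\alpha\mathbb E\langle z^+-z^*,b\rangle=2\alpha^2\mathbb E\langle g,b\rangle\le\tfrac\nu{16}\mathbb E|g|^2+16\nu .\qquad∎$$

**Lemma B.2.** If $\beta^2S\le1$, then $\mathbb Eh(z_k)^2\lesssim\chi\log^2(2+S)$ for all $k\le J$.

*Proof.* The hypothesis also holds for shorter runs, so it suffices to treat $k=J$. Run one extra block. Let $g^k$ be the directions of block $k$, and put $H_k=(\mathbb E|g^k|^2)^{1/2}$ for $0\le k\le J$. By Lemma A.3(b), $H_k^2\asymp\mathbb Eh(z_k)^2$. Summing Lemma B.1 gives

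$$\mathbb E\|z_k-z^*\|^2+\nu\sum_{j<k}H_j^2\lesssim\chi(1+\nu k). \tag{12}$$

Let $\tau_0=\lceil1/\nu\rceil$. If $J<\tau_0$, the claim follows from (12) and $h(z)\le1+\|z-z^*\|$. So assume $J\ge\tau_0$. Then $S\ge1$ and $\nu\sum_{k\le J}H_k^2\lesssim\chi S$.

*Coupling with a delayed run.* Fix $0\le\tau\le J$. Let $(z'_k)$ start at $z_0$ and use the index lists of blocks $\tau,\tau+1,\dots$ of the original run. It has the same law as $(z_k)$. Apply Lemma A.2 to the pairs $(z_{k+\tau},z'_k)$ and sum over $k$. Each of the two quantities

$$\mathbb E\|z_J-z'_{J-\tau}\|^2,\qquad\frac\nu2\sum_{k=0}^{J-\tau}\mathbb E|g^{k+\tau}-g'^k|^2$$

is at most

$$\mathbb E\|z_\tau-z_0\|^2+C\beta^2\nu\sum_{k\le J}H_k^2\lesssim\chi(1+\nu\tau),$$

where we used (12) and $\beta^2S\le1$. The Lipschitz property of $h$ and the triangle inequality in $L^2$ now give

$$H_J\lesssim H_{J-\tau}+\sqrt{\chi(1+\nu\tau)},\qquad \nu\sum_{k=0}^{J-\tau}(H_{k+\tau}-H_k)^2\lesssim\chi(1+\nu\tau). \tag{13}$$

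*Doubling the window.* Let $A_\tau$ be the root mean square of the last $\tau$ numbers among $H_0,\dots,H_J$. If $2\tau\le J+1$, let $A'_\tau$ be the root mean square of the preceding $\tau$ numbers. For such $\tau\ge\tau_0$, the second bound in (13) gives

$$|A_\tau-A'_\tau|^2\lesssim\frac{\chi(1+\nu\tau)}{\nu\tau}\lesssim\chi .$$

Since $A_{2\tau}\ge\min\{A_\tau,A'_\tau\}$, it follows that $A_\tau\le A_{2\tau}+C\sqrt\chi$.

Starting from $\tau_0$, at most $\log_2(2S)$ doublings reach a value $\tau\in(\frac{J+1}2,J+1]$. There $A_\tau^2\lesssim\chi$ by (12). Hence $A_{\tau_0}\lesssim\sqrt\chi\log(2+S)$.

Finally, some $\tau<\tau_0$ has $H_{J-\tau}\le A_{\tau_0}$. The first bound in (13), applied with this $\tau$, completes the proof. ∎

**Proof of Theorem 2.1.** The last step-size condition is $\beta^2S\le1$. Sum (8) with $\theta_k=0$, and use (7), (9) and Lemma B.2. This gives

$$\mathbb E\|F(z_J)\|^2\lesssim\frac1S+\chi\beta^2+\chi(v+\beta^2)\log^3T+\chi^2\beta^2\log^2T ,$$

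which implies (3).

In part 2 we have $\beta^2S=20^{-4}$, and $\beta^2\asymp1/S\asymp\sqrt{\rho/T}$. In all three cases $\chi\le2$ and $\beta\le\frac1{20}$. It remains to check $B\alpha$ and $v$.

- For S-SEG, $B\alpha\le\beta$ and $v=T^{-1/3}=\sqrt{\rho/T}$.
- For SEG-RR, $B\alpha=\frac1{20}(n/K)^{1/4}\le\frac1{20}$ and $v=n^2\beta^2/\rho^3=\beta^2$.
- For a fixed order, $B\alpha=\beta$ and $v=0$.

So (4) holds, and (3) is at most $C\sqrt{\rho/T}\log^3T$. ∎

### B.2 Lower Bounds

Here $t$ counts single steps, $0<\alpha_t\le\beta_t\le1$, and $S=\sum_t\alpha_t\beta_t$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. Let $\varepsilon_i=1$ for $i\le n/2$ and $\varepsilon_i=-1$ otherwise.

**Lemma B.3.** Let $\mu$ be real with $|\mu|\le\frac12$. One step on the operator $z\mapsto\mathrm i\mu z+c$ is $z^+=\lambda z-\alpha\psi c$, where $\lambda=1-\mathrm i\alpha\mu\psi$ and

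$$\tfrac34\le|\psi|\le\tfrac98,\qquad1-\alpha\beta\mu^2\le|\lambda|\le1-\tfrac18\alpha\beta\mu^2 .$$

If each evaluation of the operator is perturbed by at most $r$, then $z^+$ changes by at most $2\alpha r$.

*Proof.* Induction on $m$ gives $\psi=\sum_{j=0}^m(-\mathrm i\beta\mu)^j$. By conjugation we may assume $\mu\ge0$. The real and imaginary parts of $\psi$ are alternating sums, so $\operatorname{Re}\psi\in[\frac34,1]$ and $-\operatorname{Im}\psi\in[\frac34\beta\mu,\beta\mu]$. Hence $|\psi|^2\le\frac54$ and $\operatorname{Re}\lambda\ge1-\alpha\beta\mu^2$. Since $\alpha\le\beta$,

$$|\lambda|^2=1+2\alpha\mu\operatorname{Im}\psi+\alpha^2\mu^2|\psi|^2\le1-\tfrac14\alpha\beta\mu^2 .$$

For the last claim, the errors $d_j$ in successive evaluations satisfy $d_0\le r$ and $d_{j+1}\le d_j/2+r$. ∎

**Lemma B.4 (slow rotation).** For every sampling rule, $\mathcal E\gtrsim1/(1+S)$.

*Proof.* Take $F_i(z)=\mathrm i\mu z$ with $\mu^2=\frac1{4(1+S)}$, and $z_0=1$. Then $|z_{\rm out}|\ge1-\mu^2S\ge\frac34$. ∎

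For $\omega>0$, put $\tilde\beta_t=\max\{\beta_t,\omega\}$ and $W(\omega)=\sum_t\alpha_t/\tilde\beta_t$.

**Lemma B.5 (drift).** There is an absolute constant $c_0\in(0,\frac1{16}]$ with the following property. If $S\ge1$, $0<\omega\le\frac14$ and $\omega^2W(\omega)\le c_0$, then $\mathcal E\gtrsim\omega^2S$ for every sampling rule.

*Proof.* Let $P=2\sqrt S$. On $\mathbb C^2$, define

$$F_i(p,q)=\Big(\omega q+\varepsilon_i\frac{\mathrm i}{P}(p-P),\ \ -\omega p+\varepsilon_i\frac{\mathrm i}2q\Big),\qquad z_0=0 .$$

The linear parts are skew-symmetric with norm at most $\frac34$. These are the operators of a bilinear game with $x=(\operatorname{Re}p,\operatorname{Im}q)$ and $y=(\operatorname{Im}p,\operatorname{Re}q)$. We have $z^*=0$, $\sigma_*=1$ and $\|F(z)\|=\omega\|z\|$.

Fix any sequence of indices and write $W=W(\omega)$. We show by induction that $|p_t|,|q_t|\le3P$.

Suppose this holds at all steps $s<t$. In step $s$, the extrapolation is a $\frac34$-contraction, so all extrapolated points have norm at most $CP$. Their $q$-coordinates satisfy

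$$|x_q^{(j+1)}|\le|q_s|+\tfrac12|x_q^{(j)}|+C\omega P,$$

and are therefore at most $2|q_s|+C\omega P$. Apply Lemma B.3 to $q$ and to $p-P$ separately, treating the terms containing $\omega$ as perturbations. We obtain

$$|q_{s+1}|\le\Big(1-\frac{\alpha_s\tilde\beta_s}{32}\Big)|q_s|+C\alpha_s\omega P, \tag{14}$$

$$|p_{s+1}-P|\le\Big(1-\frac{\alpha_s\beta_s}{32S}\Big)|p_s-P|+C\alpha_s\omega\big(|q_s|+\omega P\big). \tag{15}$$

In (14) we replaced $\beta_s$ by $\tilde\beta_s\le\beta_s+\omega$. The difference is absorbed in the last term because $|q_s|\le3P$.

Square (14), using $((1-\kappa)x+y)^2\le(1-\kappa)x^2+y^2/\kappa$, and sum over $s<t$:

$$|q_t|^2+\sum_{s<t}\alpha_s\tilde\beta_s|q_s|^2\le C\omega^2WP^2 .$$

By Cauchy–Schwarz, $\sum_{s<t}\alpha_s|q_s|\le C\omega WP$. Also $\sum_s\alpha_s\le W$. Unrolling (15) therefore gives

$$|p_t-P|\le P\exp\Big(-\frac1{32S}\sum_{s<t}\alpha_s\beta_s\Big)+C\omega^2WP .$$

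Choose $c_0$ so small that $|q_t|\le P$ and the last term is at most $0.01P$. This closes the induction.

At $t=T$ we get $|p_T-P|\le(e^{-1/32}+0.01)P\le0.98P$. Hence $\|F(z_{\rm out})\|\ge0.02\,\omega P$. ∎

The remaining arguments use the instance

$$F_i(z)=\mathrm i\mu z+\varepsilon_i,\qquad z_0=z^*=0. \tag{16}$$

**Lemma B.6 (independent noise).** For S-SEG and every $0\le r<T$,

$$\sum_{t\ge r}\alpha_t^2\lesssim\mathcal E\Big(1+\sum_{t\ge r}\alpha_t\beta_t\Big).$$

*Proof.* Use (16) with $\mu^{-2}=4(1+\sum_{t\ge r}\alpha_t\beta_t)$. The sampled signs are independent and centered, so

$$\mathbb E\|F(z_{\rm out})\|^2=\mu^2\sum_t\alpha_t^2|\psi_t|^2\prod_{s>t}|\lambda_s|^2 .$$

For $t\ge r$, Lemma B.3 gives $|\psi_t|\ge\frac34$ and $\prod_{s>t}|\lambda_s|\ge\frac34$. ∎

**Proof of Theorem 2.2.** If $S<1$, Lemma B.4 gives $\mathcal E\gtrsim1$, which implies every claim. So assume $S\ge1$. Then $\mathcal E\gtrsim1/S$.

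*Part 1.* Let $W_0=\sum_t\alpha_t/\beta_t$. Then $1\le S\le W_0\le T$ and $W(\omega)\le W_0$. Lemma B.5 with $\omega^2=c_0/W_0$ gives

$$\mathcal E\gtrsim S/W_0. \tag{17}$$

Multiplying by $\mathcal E\gtrsim1/S$ yields $\mathcal E^2\gtrsim1/T$.

*Part 2.* The function $\omega^2W(\omega)$ is continuous. It tends to $0$ as $\omega\to0$, and it is at least $\frac1{16}$ at $\omega=\frac14$. Choose $\omega\le\frac14$ with $\omega^2W=c_0$, where $W=W(\omega)$. Lemma B.5 gives $\mathcal E\gtrsim S/W$.

The weights $u_t=\tilde\beta_t^{-2}$ are non-decreasing and at most $\omega^{-2}$. Multiply the inequality of Lemma B.6 by $u_r-u_{r-1}$, with $u_{-1}=0$, and sum over $r$. Together with Cauchy–Schwarz, this gives

$$\frac{W^2}T\le\sum_tu_t\alpha_t^2\lesssim\mathcal E\Big(\omega^{-2}+\sum_tu_t\alpha_t\beta_t\Big)\lesssim\mathcal EW .$$

Hence $\mathcal E^3\gtrsim\frac1S\cdot\frac SW\cdot\frac WT=\frac1T$.

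*Part 3.* For constant step sizes, $S=\alpha\beta T$, and (17) reads $\mathcal E\gtrsim\beta^2$.

Use (16) with $\mu=\frac14\min\{1,1/(n\alpha)\}$. Then $|\lambda|\le1$ and $n|1-\lambda|\le\frac13$, so $\operatorname{Re}\lambda^l\ge\frac23$ for $0\le l\le n$. Consequently,

$$|\lambda^i-\lambda^j|=|1-\lambda|\Big|\sum_{l=i}^{j-1}\lambda^l\Big|\ge\tfrac12(j-i)\alpha\mu\qquad(0\le i<j\le n). \tag{18}$$

One epoch maps $z$ to $\lambda^nz-\alpha\psi X$, where $X=\sum_{j=1}^n\lambda^{n-j}\varepsilon_{\pi_j}$.

For SEG-RR, the variables $X$ of different epochs are independent and centered. Since $\mathbb E\varepsilon_{\pi_i}\varepsilon_{\pi_j}=-\frac1{n-1}$ for $i\ne j$, (18) gives

$$\mathbb E|X|^2=\frac1{n-1}\sum_{0\le i<j<n}|\lambda^i-\lambda^j|^2\gtrsim n^3\alpha^2\mu^2 .$$

Also $|\lambda|^{2nk}\ge\frac12$ whenever $k\le1/(4n\alpha\beta\mu^2)$. Therefore

$$\mathcal E\gtrsim n^3\alpha^4\mu^4\min\Big\{K,\frac1{n\alpha\beta\mu^2}\Big\}.$$

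- If $n\alpha\le1$, this and $S\ge1$ give $\mathcal E\gtrsim n^2\alpha^3/\beta$. Then $\mathcal E^6\gtrsim S^{-3}\cdot\beta^4\cdot n^2\alpha^3/\beta=1/(nK^3)$.
- If $n\alpha>1$, this and $K\ge n$ give $\mathcal E\gtrsim\alpha/\beta$. Then $\mathcal E^3\gtrsim S^{-1}\cdot\beta^2\cdot\alpha/\beta=1/T$. Finally, $T^{-1/3}\ge n^{-1/6}K^{-1/2}$ because $K\ge n$.

For IEG, $X=-(1-\lambda^{n/2})^2/(1-\lambda)$. Summing the geometric series over epochs and using (18),

$$\|F(z_{\rm out})\|=\frac{|1-\lambda^{n/2}|}{|1+\lambda^{n/2}|}\,|1-\lambda^T|\gtrsim n\alpha\mu\big(1-e^{-\mu^2S/8}\big).$$

We have $\mu^2S\ge\frac1{16}$. This follows from $S\ge1$ if $n\alpha\le1$, and from $K\ge n$ and $\beta\ge\alpha$ otherwise. So $\mathcal E\gtrsim\min\{1,n^2\alpha^2\}$. If $n\alpha>1$ we are done. Otherwise $\mathcal E^4\gtrsim S^{-2}\cdot\beta^2\cdot n^2\alpha^2=K^{-2}$. ∎

Some of these instances start at their solution, but this is inessential. SEG acts separately on the factors of a direct product, so the instances can be combined into one game with $\|z_0-z^*\|\asymp\sigma_*\asymp1$.

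## C Proofs for Operators with Bounded Variance

**Proof of Theorem 2.3.** *Part 1.* Put $\theta=(\log T)/J$, so that $\beta_k=\frac1{20}e^{-\theta|k-J/2|}$. Since $\rho\ge B$, condition (4) holds and $\chi\le2$. The hypotheses give $\theta\le1\le\theta J$. Hence $\theta_k\le2\theta$, and

$$\beta_0^2+\beta_{J-1}^2\lesssim\frac1T,\qquad S\asymp\frac B{\rho\theta}=\frac T{\rho\log T},\qquad J\theta^2\frac\rho B=\frac{\rho\log^2T}T\le1. \tag{19}$$

Next, $v_k\le\rho/T$ in every scheme. Indeed, $v_k=1/\rho=\rho/T$ for S-SEG, $v_k\le n^2/\rho^3=\rho/T$ for SEG-RR, and $v_k=0$ for a fixed order. The choice of $m$ gives $\beta_k^{2m}\le400^{-m}\le1/T$.

Let $w$ attain $\Phi_k(z)$. Bounded variance and Lemma A.3(c) give

$$h(w)\le1+\|F(w)\|\le1+\|G_{k-1}(w)\|+\tfrac17h(w).$$

Since $h$ is $1$-Lipschitz and $s_k\ge1$, it follows that

$$h(w)^2\lesssim1+\Phi_k(z),\qquad h(z)^2\lesssim1+s_k\Phi_k(z). \tag{20}$$

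Write $Y_k=\mathbb E\Phi_k(z_k)$. Substituting (20) into (8) gives

$$Y_{k+1}\le(1+C\delta_k)Y_k+C\frac{\nu_k}{s_k}\frac\rho T+C\theta^2\frac\rho B,\qquad\delta_k=\nu_k\frac\rho T+\theta^2\frac\rho B .$$

By (19), $\sum_k\delta_k\lesssim1$. By (9) and (19), $Y_0\lesssim(\rho/T)\log T$. Unrolling the recursion and using (7) gives

$$Y_J\lesssim\frac\rho T\log^2T .$$

Finally, (9), (19) and (20) give $\mathbb E\|F(z_J)\|^2\lesssim Y_J+1/T$, which proves part 1.

*Part 2.* The instances in Lemmas B.4 and B.6 lie in $\mathcal P_n^{\rm bv}(1,1)$. Both lemmas therefore hold when $\mathcal E$ is the supremum over this class.

Since $S\le T$, Lemma B.4 gives $\mathcal E\gtrsim1/T$. For S-SEG we may again assume $S\ge1$. Cauchy–Schwarz and Lemma B.6 give

$$S^2\le T\sum_t\alpha_t^2\lesssim T\mathcal ES .$$

So $\mathcal E\gtrsim S/T$. Multiplying by $\mathcal E\gtrsim1/S$ yields $\mathcal E^2\gtrsim1/T$. ∎
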